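\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ct}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\SROIQ}{\ensuremath{\mathcal{SROIQ}}}
\newcommand{\SRIQ}{\ensuremath{\mathcal{SRIQ}}}
\newcommand{\SHI}{\ensuremath{\mathcal{SHI}}}
\newcommand{\CT}{\ensuremath{\mathcal{C}^2}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\Dis}{\mathsf{Dis}}
\newcommand{\Self}{\mathsf{Self}}

\begin{document}

\title{The Cost of Reifying Contexts within Description Logics: A Classification of \SRIQ{} TBoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study which reification techniques let a Description Logic reason about statements that hold in different contexts. In our setting, a fixed \SRIQ{} TBox holds in every context, and each annotated concept, role or inequality assertion is replaced by a bounded number of atomic assertions. A fixed \SROIQ{} ontology is then added, and the result must be consistent exactly when every context is. We determine, for every such TBox, how many individual names the replacements must share. For $n$ individuals and $m\leq n^{O(1)}$ contexts, the answer is $O(1)$, $\Theta(\sqrt{nm})$, $\Theta(n\sqrt m)$ or $\Theta(nm)$. The last is the cost of slicing every individual into contextual parts, and it occurs exactly when the TBox can derive an equality between two names. For a TBox with one functional and one irreflexive role, no \SROIQ{} ontology makes RDF reification, n-ary relations or singleton properties both sound and inconsistency preserving. In the other direction, we give a new technique that needs no contextual parts for a class of TBoxes that includes all of \SHI.
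\end{abstract}

\section{Introduction}\label{sec:intro}

Many statements are true only during some period or according to some source. Since McCarthy~\cite{mccarthy}, a standard response has been to make such contexts objects of the logic itself. Predicates in Description Logics (DLs) have at most two arguments, so a statement must be rewritten before a context can be attached to it. RDF reification~\cite{rdfs}, n-ary relations~\cite{nary} and singleton properties~\cite{singleton} introduce one new term per annotated statement. The 4dFluents~\cite{welty} and NdFluents~\cite{ndfluents} ontologies instead slice each individual into one \emph{contextual part} per context. All statements about that individual in that context must then agree on the name of the part.

Zimmermann and Gim\'enez-Garc\'ia~\cite{source} described these techniques uniformly as \emph{contextualization functions} and asked that they be sound and preserve inconsistencies and entailments. They showed that RDF reification loses inferences when the TBox is left unchanged. Their own technique, NdTerms, preserves inferences under certain conditions by slicing every term and copying the TBox for each context. Kr\"otzsch and Thost~\cite{kroetzsch} found that OWL cannot express basic relationships over the normalized data format of knowledge graphs. These results concern particular encodings. They do not say whether a better encoding, supported by a better ontology, could preserve reasoning without slicing.

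\emph{We answer this question for every \SRIQ{} TBox, over all encodings that replace each statement by boundedly many atomic assertions and are supported by a fixed \SROIQ{} ontology.} We measure an encoding by the number of names that the replacements of different statements share. With $n$ individuals and $m\leq n^{O(1)}$ contexts, only four optimal growth rates occur. The $nm$ names of NdFluents are necessary, up to a constant factor, exactly when the TBox can derive that two names are equal. For the other TBoxes we reach the optimum with a new technique, which stores contextual information on role edges that the reasoner chooses. The lower bounds also hold when the supporting ontology is any sentence of two-variable logic with counting.

Section~\ref{sec:prelim} recalls two normal forms. Section~\ref{sec:context} defines the cost of a contextualization and states the classification. We prove its upper bounds in Sect.~\ref{sec:upper} and its lower bounds in Sect.~\ref{sec:lower}. Section~\ref{sec:other} applies the results to existing techniques, and Sect.~\ref{sec:discussion} lists what remains open.

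\section{Preliminaries}\label{sec:prelim}

We assume familiarity with \SROIQ~\cite{sroiq}, the logic of OWL~2~DL without datatypes and keys. A \emph{\SRIQ{} TBox} is a \SROIQ{} ontology that consists of concept and role axioms and uses neither nominals nor the universal role. Its models are closed under disjoint unions. We write \CT{} for first-order logic with two variables, equality and counting quantifiers. Different names may denote the same element.

An \emph{assertion} has the form $A(a)$, $r(a,b)$ or $a\not\approx b$, where $A$ is a concept name and $r$ a role name. An \emph{ABox} is a finite set of assertions. A \emph{role} is a role name or its inverse, and $r^-(a,b)$ is another notation for $r(b,a)$. Logarithms are in base~2. We rely on two published results.

\begin{proposition}[Elimination of role chains~\cite{kazakov}]\label{prop:chains}
For every \SROIQ{} ontology $O$ there is a \CT{} sentence $O'$, possibly with constants, such that every model of $O$ expands to a model of $O'$, and every model of $O'$ becomes a model of $O$ after enlarging some roles. If $O$ is a \SRIQ{} TBox, then $O'$ can be taken to be a TBox that consists of:
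\begin{itemize}
\item inclusions between Boolean combinations of concept names and concepts $\exists r.\Self$;
\item axioms $A\sqsubseteq\forall R.B$, $A\sqsubseteq{\geq}jR.B$ and $A\sqsubseteq{\leq}jR.B$, with $A,B$ concept names;
\item role inclusions $R\sqsubseteq S$ and role disjointness axioms $\Dis(R,S)$.
\end{itemize}
\end{proposition}

The construction names subconcepts and simulates role chains by automata. For a \SHI{} TBox it produces no at-most axiom and no role disjointness axiom. Assertions and equalities stay true when roles are enlarged. Hence $O$ and $O'$ are consistent with the same sets of them, provided that the new predicates of $O'$ are not used.

\begin{proposition}[Normal form~{\cite[Lemma~1]{pratt}}]\label{prop:normal}
For every \CT{} sentence $\psi$ without constants there is a sentence
\begin{equation}\label{eq:normal}
\psi^*=\forall x\forall y\,(\beta\vee x\approx y)\ \wedge\ \bigwedge_{h}\forall x\,\exists_{=d_h}y\,(g_h(x,y)\wedge x\not\approx y),
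\end{equation}
where $\beta$ is quantifier free and the $g_h$ are binary predicates, such that $\psi^*\models\psi$ and every model of $\psi$ with more than $\max_h d_h$ elements expands to a model of $\psi^*$.
\end{proposition}

\section{The Cost of Contextualizing Statements}\label{sec:context}

We fix a consistent \SRIQ{} TBox $T$, which holds in all contexts. The assertions to be annotated use the concept and role names of $T$. An ABox of such assertions is called \emph{consistent} if it is consistent with $T$. The next three definitions adapt those of~\cite{source} to several contexts.

\begin{definition}[Annotated ABox]
Fix $n$ individual names and $m$ contexts. An \emph{annotated statement} is a pair $\langle\alpha,c\rangle$ of an assertion over these names and a context. An \emph{annotated ABox} $\D$ is a set of annotated statements. It is \emph{consistent} if $\D_c=\{\alpha\mid\langle\alpha,c\rangle\in\D\}$ is consistent for every $c$.
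\end{definition}

\begin{definition}[Contextualization]
A \emph{contextualization} $f$ maps each annotated statement $\sigma$ to a finite set $f(\sigma)$ of assertions and equalities, over any vocabulary, called the \emph{gadget} of $\sigma$. We put $f(\D)=\bigcup_{\sigma\in\D}f(\sigma)$. We say that $f$ has \emph{size} $s\geq1$ if each gadget has at most $s$ members and at most $s$ individual names. An individual name is \emph{shared} if it occurs in the gadgets of two different annotated statements, and \emph{private} otherwise.
\end{definition}

A private name can be invented by whoever publishes the statement. A shared name requires an agreement between statements.

\begin{example}\label{ex:gadgets}
Let $\sigma=\langle\ct{capitalOf}(\ct{babylon},\ct{babylonia}),c\rangle$. RDF reification links a private name to $\ct{babylon}$, $\ct{capitalOf}$, $\ct{babylonia}$ and $c$. It uses $n+m+O(1)$ shared names in total. Slicing produces $\ct{capitalOf}(\ct{babylon}@c,\ct{babylonia}@c)$ and uses $nm$ shared names for the contextual parts.
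\end{example}

\begin{definition}[Faithfulness]
A \emph{host} is a \SROIQ{} ontology or a \CT{} sentence. A contextualization $f$ is \emph{faithful} with the host $H$ if, for every annotated ABox $\D$, $H\cup f(\D)$ is consistent exactly when $\D$ is.
\end{definition}

The two directions are soundness and inconsistency preservation. They also give access to entailments by refutation. If $T$ defines $\bar A$ as the complement of $A$ and $\D$ is consistent, then $A(a)$ follows in context $c$ exactly when adding the gadget of $\langle\bar A(a),c\rangle$ causes an inconsistency.

The host may depend on $T$ in any way, but not on $n$ or $m$. The function $f$ may depend on all three. Unlike~\cite{source}, we do not require a gadget to record its statement and context, which only strengthens the lower bounds. Any gadget can be made to record them by adding the RDF reification of Example~\ref{ex:gadgets} with fresh predicates. This keeps faithfulness and adds at most $n+m+O(1)$ shared names.

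\begin{definition}[Conflict, edge clash, identification]\label{def:properties}
\begin{itemize}
\item $T$ has a \emph{conflict} if two consistent ABoxes have an inconsistent union.
\item $T$ has an \emph{edge clash} if there are roles $R,S$ such that $\{R(a,b),S(a,b)\}$ is inconsistent for $a\neq b$, while $\{Q_{ij}(a_i,b_j)\mid 1\leq i,j\leq u\}$ is consistent for all $u$, all $Q_{ij}\in\{R,S\}$ and pairwise distinct names $a_i,b_j$.
\item $T$ \emph{identifies} if some consistent ABox $\E$ contains distinct names $a,b$ such that $T\cup\E\models a\approx b$.
\end{itemize}
The \emph{cost} of $T$ is
\[
\pi_T(n,m)=
\begin{cases}
nm&\text{if $T$ identifies,}\\
n\sqrt m&\text{if $T$ does not identify but has an edge clash,}\\
\sqrt{nm}&\text{if neither holds but $T$ has a conflict,}\\
1&\text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{example}
The four cases are realized, in this order, by the one-axiom TBoxes $\top\sqsubseteq{\leq}1\,\ct{capitalOf}.\top$, $\Dis(\ct{allyOf},\ct{enemyOf})$, $\ct{City}\sqcap\ct{Empire}\sqsubseteq\bot$ and $\ct{capitalOf}\sqsubseteq\ct{cityOf}$.
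\end{example}

\begin{theorem}[Classification]\label{thm:main}
Let $T$ be a consistent \SRIQ{} TBox.
\begin{enumerate}
\item[(a)] There are a \SRIQ{} TBox $H$ and a constant $s$ such that, for all $n$ and $m$, some contextualization of size $s$ with $O(\pi_T(n,m))$ shared names is faithful with $H$.
\item[(b)] For every host $H$ and every $\kappa\geq1$ there are constants $\gamma$ and $n_0$ with the following property. Let $n\geq n_0$ and, if $T$ identifies, let $m\leq n^\kappa$. Then every contextualization of size $s$ with $k$ shared names that is faithful with $H$ satisfies
\[
(k+1)\,\gamma^s\ \geq\ \pi_T(n,m).
\]
\end{enumerate}
\end{theorem}

\section{Contextualizing with Few Shared Names}\label{sec:upper}

This section proves Theorem~\ref{thm:main}(a). We treat slicing first and then introduce the technique that replaces it.

\subsection{Contextual Parts and Their Addresses}

The case $j=0$ of the next statement is ordinary slicing. The other cases show that the exponential dependence on $s$ in Theorem~\ref{thm:main}(b) cannot be avoided.

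\begin{proposition}[Addressed parts]\label{prop:address}
Let $H$ be $T$ together with the functionality of two fresh roles $\ct{left}$ and $\ct{right}$. For every $j\geq0$, some contextualization of size $2j+2$ with at most $\lceil nm/2^j\rceil$ shared names is faithful with $H$.
\end{proposition}

\begin{proof}[Proposition~\ref{prop:address}]
Give each pair $(a,c)$ its own \emph{address}, made of one of $\lceil nm/2^j\rceil$ root names and a word in $\{\ct{left},\ct{right}\}^j$. For each individual $a$ of $\alpha$, the gadget of $\langle\alpha,c\rangle$ contains a path that starts at the root of $(a,c)$ and spells its word through private names. The gadget also contains $\alpha$, with each individual replaced by the end of its path.

In a model of $H\cup f(\D)$, all paths for $(a,c)$ end in the same element. Interpreting $a$ by this element gives a model of $T\cup\D_c$.

Conversely, take the disjoint union of models of the ontologies $T\cup\D_c$. Let the address of $(a,c)$ denote the element $a$ of the model for $c$. Add further disjoint models of $T$ to supply a separate element for each proper prefix of an address, and let $\ct{left}$ and $\ct{right}$ extend prefixes. This is a model of $H\cup f(\D)$.\qed
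\end{proof}

\subsection{Conditional Edges}

A set of $k$ names has about $k^2$ pairs, and two disjoint roles can store one bit on each pair. A gadget cannot simply assert these edges, because the bits depend on the other statements. Instead, it asserts an edge to a private name, and the reasoner decides whether to merge that name with the intended target. The host $H_0$ has three axioms and does not depend on $T$:
\begin{gather*}
\Dis(\ct{yes},\ct{no}),\qquad \ct{Open}\sqcap\ct{End}\sqsubseteq\bot,\\
\ct{Open}\sqsubseteq({\leq}1\,\ct{link}.\top)\sqcup\forall\ct{next}.\ct{Open}.
\end{gather*}

\begin{lemma}[Conditional edges]\label{lem:edges}
Let $V$ be a set of propositional variables. Suppose that each annotated statement $\sigma$ has a formula $\varphi_\sigma$ in at most $w$ of them, and that each $\D$ is consistent exactly when $\bigwedge_{\sigma\in\D}\varphi_\sigma$ is satisfiable. Then some contextualization with at most $2\lceil\sqrt{|V|}\rceil$ shared names, and of size depending only on $w$, is faithful with $H_0$.
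\end{lemma}

\begin{proof}[Lemma~\ref{lem:edges}]
Take $\lceil\sqrt{|V|}\rceil$ row names and as many column names, and give each variable its own pair of a row and a column. Write $\varphi_\sigma$ as a conjunction of at most $2^w$ clauses with at most $w$ literals each. Consider a clause $\lambda_1\vee\dots\vee\lambda_j$. Let $(u_i,v_i)$ be the pair of the variable of $\lambda_i$. Let $P_i$ be $\ct{yes}$ if $\lambda_i$ is positive and $\ct{no}$ otherwise. Using names $y_i,z_i$ that are fresh for this clause of this statement, put into $f(\sigma)$ the assertions $\ct{Open}(z_1)$, $\ct{End}(z_{j+1})$ and, for $1\leq i\leq j$,
\[
\ct{next}(z_i,z_{i+1}),\qquad\ct{link}(z_i,y_i),\qquad\ct{link}(z_i,v_i),\qquad P_i(u_i,y_i).
\]

Given a model of $H_0\cup f(\D)$, make a variable true when its pair is in $\ct{yes}$. In each clause some $z_i$ with $i\leq j$ has at most one $\ct{link}$-successor, since otherwise $\ct{Open}$ would propagate to $z_{j+1}$. Then $y_i$ and $v_i$ are equal, so $P_i(u_i,v_i)$ holds. As $\ct{yes}$ and $\ct{no}$ are disjoint, $\lambda_i$ is true.

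Given a satisfying assignment, choose a true literal $\lambda_i$ in each clause. Identify $y_i$ with $v_i$ and put $z_1,\dots,z_i$ in $\ct{Open}$. Keep all other names distinct, and let the other predicates contain only what is asserted. A pair of a row and a column receives $\ct{yes}$ only if its variable is true, and $\ct{no}$ only if it is false. Every other pair receives at most one of these roles. The two concept inclusions hold by construction.\qed
\end{proof}

\subsection{TBoxes That Do Not Identify}

We now produce the formulas $\varphi_\sigma$. The argument follows the known correspondence between DLs without counting and constraint satisfaction~\cite{bienvenu}. Counting is removed by duplicating individuals, in the spirit of Feder and Vardi~\cite{feder}.

Let $T'$ be the TBox given by Proposition~\ref{prop:chains}. We close its role axioms under inverting both roles, and its disjointness axioms under exchanging them. Let $\sqsubseteq^*$ be the reflexive and transitive closure of its role inclusions. Roles $R$ and $S$ \emph{clash} if $R\sqsubseteq^*R'$ and $S\sqsubseteq^*S'$ for some $\Dis(R',S')\in T'$. A \emph{type} is the set of concept names and concepts $\exists r.\Self$ satisfied by some element of some model of $T'$. There are finitely many types.

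A triple $(\tau,R,\tau')$ is \emph{free} if $R$ does not clash with itself and the following holds, both for this triple and for $(\tau',R^-,\tau)$. Whenever $A\in\tau$ and $R\sqsubseteq^*S$, each axiom $A\sqsubseteq\forall S.B$ of $T'$ has $B\in\tau'$, and each axiom $A\sqsubseteq{\leq}jS.B$ of $T'$ has $B\notin\tau'$.

\begin{definition}[Typing]
A \emph{typing} of an ABox $\A$ gives each name $a$ of $\A$ a type $\tau(a)$ such that:
\begin{itemize}
\item[] (T1) $A(a)\in\A$ implies $A\in\tau(a)$, $r(a,a)\in\A$ implies $\exists r.\Self\in\tau(a)$, and $\A$ contains no assertion $a\not\approx a$;
\item[] (T2) if $R(a,b)\in\A$ and $a\neq b$, then $(\tau(a),R,\tau(b))$ is free;
\item[] (T3) if $R(a,b),S(a,b)\in\A$ and $a\neq b$, then $R$ and $S$ do not clash.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:typing}
Every ABox that has a typing is consistent. If $T$ does not identify, then every consistent ABox has a typing.
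\end{lemma}

\begin{proof}[Lemma~\ref{lem:typing}]
Given a typing, take for each name $a$ a model of $T'$ in which $a$ denotes an element of type $\tau(a)$, and form the disjoint union. For each $R(a,b)\in\A$ with $a\neq b$, add $(a,b)$ to all roles $S$ with $R\sqsubseteq^*S$. Types do not change, and at-least axioms and role inclusions still hold. Universal and at-most axioms hold by (T2), and disjointness axioms by (T3). With (T1), we have a model of $T'\cup\A$.

Now suppose that $T$ does not identify and $\A$ is consistent. Let $J$ bound the numbers in $T'$, and let $L$ be $J+1$ times the number of types. Replace each name $a$ by copies $a_1,\dots,a_L$. Repeat each assertion about one name for each of its copies, and each assertion about two distinct names for each pair of their copies. The new ABox is consistent, since all copies of $a$ may denote the same element. As $T$ does not identify, we can add the inequalities between all its distinct names, one at a time, without losing consistency.

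Take a model of the result and $T'$. Each name $a$ has $J+1$ copies of the same type, which we call $\tau(a)$. Let $R(a,b)\in\A$ with $a\neq b$. Then an element of type $\tau(a)$ has $J+1$ distinct $R$-successors of type $\tau(b)$, and symmetrically for $R^-$. This gives (T2). Conditions (T1) and (T3) are immediate.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}(a)]
If $T$ identifies, use Proposition~\ref{prop:address} with $j=0$. In the other cases we apply Lemma~\ref{lem:edges}.

Take variables $x_{a,c,\tau}$ and, for $a\neq b$, variables $y_{a,b,c,R}=y_{b,a,c,R^-}$. The formula of $\langle\alpha,c\rangle$ says that exactly one $x_{a,c,\tau}$ is true for each individual $a$ of $\alpha$, and that the selected types satisfy (T1) and (T2) for $\alpha$. If $\alpha=R(a,b)$ with $a\neq b$, it also says that $y_{a,b,c,R}$ is true and that $y_{a,b,c,S}$ is false for all $S$ that clash with $R$. The formulas of $\D$ are jointly satisfiable exactly when every $\D_c$ has a typing. By Lemma~\ref{lem:typing}, this means that $\D$ is consistent. Each formula has boundedly many variables and there are $O(n^2m)$ in total, so $O(n\sqrt m)$ shared names suffice.

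Suppose that $T$ has no edge clash. Then (T2) implies (T3). Otherwise, some $(\tau,R,\tau')$ and $(\tau,S,\tau')$ are free while $R$ and $S$ clash. Giving all $a_i$ the type $\tau$ and all $b_j$ the type $\tau'$ shows that every ABox $\{Q_{ij}(a_i,b_j)\}$ of Definition~\ref{def:properties} is consistent, so $R,S$ form an edge clash. We may therefore drop the variables $y$, which leaves $O(nm)$ variables and $O(\sqrt{nm})$ shared names.

If $T$ has no conflict, an ABox is consistent exactly when each of its assertions is. Each $\varphi_\sigma$ can then be a truth constant, and no name is shared.\qed
\end{proof}

\begin{corollary}[No contextual parts]\label{cor:noparts}
Suppose that $T$ neither identifies nor has an edge clash, or that $T$ is a \SHI{} TBox. Then, with a fixed \SRIQ{} host, there are faithful contextualizations of bounded size whose only shared names are the $n$ individuals and the $m$ contexts.
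\end{corollary}

\begin{proof}[Corollary~\ref{cor:noparts}]
In the first case we have seen that the variables $x_{a,c,\tau}$ suffice. They also suffice for \SHI, where no roles clash and the types in any model of an ABox and $T'$ form a typing. Extend $H_0$ by one pair of disjoint roles $\ct{yes}_\tau,\ct{no}_\tau$ per type. In the proof of Lemma~\ref{lem:edges}, use these roles to store $x_{a,c,\tau}$ on the pair $(a,c)$.\qed
\end{proof}

\section{Limits of Contextualization}\label{sec:lower}

Theorem~\ref{thm:main}(b) follows from a bound on the number of annotated ABoxes that a host can make pairwise incompatible. This is the fooling set method of communication complexity~\cite{kushilevitz}. The difficulty is that gadgets do not interact only through their shared names. As Sect.~\ref{sec:upper} shows, the host can also merge their private names.

\begin{theorem}[Interface theorem]\label{thm:interface}
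For every host $H$ there is a constant $\delta\geq2$ with the following property. Let $f$ have size $s$ and $k$ shared names, and put $K=(k+1)\delta^s$. Let $\D_1,\dots,\D_N$ have at most $p$ statements each. If every $H\cup f(\D_i)$ is consistent and every $H\cup f(\D_i\cup\D_j)$ with $i\neq j$ is inconsistent, then
\[
\log N\ \leq\ \delta\,\bigl(K\log K+\min\{sp,\,K^2\}\bigr).
\]
\end{theorem}

We prepare the proof in two steps. The first completes partial structures to models of the host, and the second combines two models into one partial structure.

\subsection{Completing Partial Models}

We may assume that $H$ has the form~(\ref{eq:normal}), by the following changes. Delete from the gadgets all concept and role assertions whose predicate does not occur in $H$, since they can always be satisfied. Apply Proposition~\ref{prop:chains} if $H$ is a \SROIQ{} ontology. Replace each constant $o$ of $H$ by a unary predicate $P_o$ with exactly one instance, and add $P_o(o)$ to the gadgets that mention $o$. Relativize the sentence to a fresh nonempty unary predicate, and assert this predicate of every name in every gadget. Models can now be padded to infinite size, so Proposition~\ref{prop:normal} applies.

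These changes do not affect which sets $H\cup f(\D)$ are consistent. There are still at most $k$ shared names, and each gadget still has at most $s$ names and $s$ role assertions. We use no other bound on gadgets.

The following notions are those of~\cite{pratt}. In a model of $H$, the \emph{1-type} $\tp(u)$ is the set of literals true of $u$. For $u\neq v$, the \emph{2-type} $\tp(u,v)$ is the set of literals true of $u$ and $v$, including their 1-types. There is an \emph{arrow} $u\to v$ if $u\neq v$ and some $g_h(u,v)$ holds. Every element sends at most $d=\sum_hd_h$ arrows. A pair of distinct elements is \emph{silent} if it has no arrow in either direction. The \emph{star} of $u$ consists of $\tp(u)$ and the multiset of all $\tp(u,v)$ with $u\to v$. Only finitely many stars occur in models of $H$. A structure is a model of $H$ if each of its 2-types and stars occurs in some model of $H$.

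\begin{lemma}[Core]\label{lem:core}
There is a constant $q$ such that every model of $H$ has a set $C$ of at most $q$ elements, called its \emph{core}, with two properties:
\begin{itemize}
\item[] (C1) every element outside $C$ has the same star as some element outside $C$ that receives no arrow from $C$;
\item[] (C2) any two 1-types realized outside $C$, equal or not, are those of a silent pair.
\end{itemize}
\end{lemma}

\begin{proof}[Lemma~\ref{lem:core}]
Start with $C=\emptyset$. While some star realized outside $C$ has at most $d|C|+2d+1$ realizations, add them all to $C$. Each star is added at most once, so the final size is bounded in terms of $H$. At most $d|C|$ elements receive an arrow from $C$, which gives (C1). For (C2), take $L=2d+2$ elements of each of the two 1-types. Among the $L^2$ resulting pairs, at most $L$ consist of equal elements and at most $2dL$ carry an arrow. So one is silent.\qed
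\end{proof}

\begin{definition}[Draft]
Let $M_1,M_2$ be models of $H$ that have the same core $C$, agree on it, and realize the same 1-types outside it. A \emph{draft} is a set $W\supseteq C$ with the following data. Each $u\in W\setminus C$ has an \emph{original} $\rho(u)$, which is an element of $M_1$ or $M_2$ outside $C$, and has the 1-type of its original. Some pairs of $W$ are given 2-types that occur in $M_1$ or $M_2$ and agree with the 1-types. We require:
\begin{itemize}
\item[] (D1) $C$ carries its structure from $M_1$, and $\tp(u,e)=\tp(\rho(u),e)$ for all $u\in W\setminus C$ and $e\in C$;
\item[] (D2) every $e\in C$ has the same star as in $M_1$;
\item[] (D3) for $u\in W\setminus C$, the multiset of 2-types of the arrows from $u$ to elements outside $C$ is included in the corresponding multiset of $\rho(u)$.
\end{itemize}
\end{definition}

\begin{lemma}[Completion]\label{lem:completion}
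Every draft extends to a model of $H$.
\end{lemma}

\begin{proof}[Lemma~\ref{lem:completion}]
Suppose that the inclusion in (D3) is strict for $u$, and let $\rho(u)$ lie in $M_i$. Take an arrow $\rho(u)\to w$ with $w\notin C$ whose 2-type has too few occurrences at $u$. By (C1), some $w^*\notin C$ in $M_i$ has the star of $w$ and receives no arrow from $C$. Add a new element $w'$ with original $w^*$. Put $\tp(u,w')=\tp(\rho(u),w)$, and join $w'$ to $C$ as (D1) prescribes.

Condition (D2) is kept, because $w'$ receives no arrow from $C$. Condition (D3) is kept at $u$. At $w'$ it needs checking only if $w'\to u$. In that case $w\to\rho(u)$, so $w^*$ has an arrow $w^*\to z$ with $\tp(w^*,z)=\tp(w,\rho(u))$. This 2-type has arrows in both directions. Thus $z\to w^*$, which shows that $z\notin C$, as (D3) requires.

Repeat this step in rounds, each of which supplies all missing arrows of the elements present at its start. In the limit (D3) is an equality everywhere, and by (D1) every element outside $C$ has the star of its original. The pairs that still have no 2-type avoid $C$. Give them silent 2-types from $M_1$, using (C2). Now every 2-type and every star occurs in $M_1$ or $M_2$.\qed
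\end{proof}

\subsection{Combining Two Models}

Let $M$ be a model of $H\cup f(\D)$ with core $C$. We interpret arbitrarily the shared names that do not occur in $f(\D)$. Let $U_0$ consist of $C$ and the elements denoted by shared names. Let $U_j$ be the set of elements reached from $U_0$ by following at most $j$ arrows. Put $U=U_s$, and number its elements $1,\dots,|U|$. We have $|U|\leq(q+k)(d+1)^s$. The \emph{summary} of $M$ records:
\begin{itemize}
\item the number $|U|$, the subset $C$, and the element denoted by each shared name;
\item the 1-type of each element of $U$, and the set of 1-types realized outside $C$ in $M$;
\item the arrows between elements of $U$, with their 2-types;
\item the 2-types of the pairs of $U$ that meet $C$.
\end{itemize}
The \emph{trace} of $M$ is a partial function on the pairs $u<v$ of $U$. It has the value $\tp(u,v)$ if the two names of some role assertion in $f(\D)$ denote $u$ and $v$, in either order. Otherwise it is undefined.

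\begin{lemma}[Amalgamation]\label{lem:amalgam}
Let $M_i\models H\cup f(\D_i)$ for $i=1,2$. If the two summaries are equal and the two traces agree wherever both are defined, then $H\cup f(\D_1\cup\D_2)$ is consistent.
\end{lemma}

\begin{proof}[Lemma~\ref{lem:amalgam}]
We identify the sets $U$ of the two models by their numbering and build a draft, starting from $U$. Each element of $U\setminus C$ has itself, in $M_1$, as its original. A pair of $U$ takes its 2-type from $M_2$ if the trace of $M_2$ is defined on it, and from $M_1$ otherwise. Since the summaries agree, all pairs that carry an arrow or meet $C$ keep their 2-types from $M_1$. Since the traces agree, both traces are respected.

For each $\sigma\in\D_1\cup\D_2$, choose one $i$ with $\sigma\in\D_i$ and work in $M_i$. Let $X_\sigma$ be the set of elements denoted by the names of $f(\sigma)$. It has at most $s$ elements, so it misses a layer $U_j\setminus U_{j-1}$ with $1\leq j\leq s+1$. Hence it splits into
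\[
I_\sigma=X_\sigma\cap U_{j-1}\subseteq U\qquad\text{and}\qquad Y_\sigma=X_\sigma\setminus U_j.
\]
The set $Y_\sigma$ contains no core element and no element denoted by a shared name. Moreover,
\begin{equation}\label{eq:gap}
\text{no arrow of $M_i$ leads from $C\cup I_\sigma$ to $Y_\sigma$.}
\end{equation}
Add to the draft a fresh copy $Y'_\sigma$ of $Y_\sigma$, with the copied elements as originals. Each pair in $C\cup I_\sigma\cup Y'_\sigma$ that meets $Y'_\sigma$ takes the 2-type of the corresponding pair of $M_i$.

Condition (D1) holds by construction. By~(\ref{eq:gap}), no element of $U$ sends an arrow to a copy. So the arrows sent by elements of $U$ are exactly their arrows within $U$ in $M_1$. This gives (D3) on $U\setminus C$. It also gives (D2), because all arrows from $C$ end in $U_1\subseteq U$. The arrows from an element of $Y'_\sigma$ to elements outside $C$ correspond one-to-one to the arrows from its original to $X_\sigma\setminus C$. So (D3) holds for the copies too.

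Complete the draft by Lemma~\ref{lem:completion}. Interpret the shared names according to the summary. Interpret each private name of $f(\sigma)$ by its element in $I_\sigma$, or by the copy of its element in $Y_\sigma$. The bijection from $X_\sigma$ to $I_\sigma\cup Y'_\sigma$ preserves all 1-types, and the 2-type of every pair on which $f(\sigma)$ has a role assertion. Therefore all assertions and equalities of $f(\sigma)$ hold.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:interface}]
Choose a model of each $H\cup f(\D_i)$. If $\delta\geq(q+1)(d+1)$, then $|U|\leq K$. Each element sends at most $d$ arrows and $|C|\leq q$, so a summary can be written with $O(K\log K)$ bits.

By Lemma~\ref{lem:amalgam}, two of the chosen models with the same summary have traces that disagree on some pair. We count them as in the probabilistic proofs of Bollob\'as-type inequalities~\cite{bollobas}. Let $t$ be the number of 2-types and let $r=\min\{sp,K^2\}$. Give each pair of $U$ an independent, uniformly random 2-type. A trace is defined on at most $r$ pairs, so the random function extends it with probability at least $t^{-r}$. These events are pairwise disjoint. Hence at most $t^r$ models have the same summary, and $\log N\leq O(K\log K)+r\log t$. The constants depend only on $H$, so a large enough $\delta$ gives the claim.\qed
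\end{proof}

\subsection{Incompatible Annotated ABoxes}

It remains to find many consistent annotated ABoxes whose pairwise unions are inconsistent. By faithfulness, Theorem~\ref{thm:interface} applies to any such family. When $T$ identifies, each statement will carry $\Omega(\log n)$ bits on average, which is more than the term $sp$ can account for.

\begin{proof}[Theorem~\ref{thm:main}(b)]
The case $\pi_T=1$ is trivial. Below, $\varepsilon>0$ depends only on $T$, and $n$ is large enough.

Suppose that $\pi_T=\sqrt{nm}$. Let $\A,\A'$ be a conflict with $\ell$ names in total. Take $\lfloor n/\ell\rfloor$ disjoint copies of these names. In each context and on each copy, assert either $\A$ or $\A'$. Every choice is consistent by closure under disjoint unions, and two different choices have an inconsistent union. Thus $\log N=\lfloor n/\ell\rfloor m$.

Suppose that $\pi_T=n\sqrt m$. Let $R,S$ be an edge clash and let $u=\lfloor n/2\rfloor$. In each context and for all $i,j\leq u$, assert either $R(a_i,b_j)$ or $S(a_i,b_j)$. This gives a suitable family with $\log N=u^2m$.

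In both cases $\varepsilon\pi_T^2\leq\log N\leq2\delta K^2$. Since $K=(k+1)\delta^s$ and $s\geq1$, the claim follows for large enough $\gamma$.

Finally, suppose that $T$ identifies, as witnessed by $\E$, $a$ and $b$. Let $\ell$ bound the numbers of names and of assertions in $\E$. Put $u=\lfloor n/\ell\rfloor$ and $v=\lfloor\sqrt u\rfloor$. Take names $b_1,\dots,b_v$ and $u$ disjoint copies of the names of $\E$ other than $b$. These are at most $v+u(\ell-1)\leq n$ names. Let $\E_{i,j}$ be $\E$ written with the $i$-th copy and with $b_j$ in place of $b$. For a function $\xi\colon\{1,\dots,u\}\to\{1,\dots,v\}$, put
\[
\A_\xi=\{b_j\not\approx b_{j'}\mid j<j'\}\ \cup\ \bigcup_{i\leq u}\E_{i,\xi(i)}.
\]
This ABox has at most $v^2+u\ell\leq2n$ assertions. To see that it is consistent, take the disjoint union of $v$ copies of a model of $T\cup\E$. Interpret $b_j$ as $b$ in the $j$-th of them, and the other names of $\E_{i,\xi(i)}$ in the $\xi(i)$-th. If $\xi(i)\neq\xi'(i)$, then $\A_\xi\cup\A_{\xi'}$ makes the $i$-th copy of $a$ equal to both $b_{\xi(i)}$ and $b_{\xi'(i)}$, so it is inconsistent.

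Choosing one function for each context gives $N=v^{um}$ annotated ABoxes with at most $2nm$ statements each. By Theorem~\ref{thm:interface},
\begin{equation}\label{eq:final}
\varepsilon\,nm\log n\ \leq\ \delta\,(K\log K+2s\,nm).
\end{equation}
If $s>\varepsilon\log n/(4\delta)$, then $\gamma^s\geq n^{\kappa+1}\geq nm$ as soon as $\log\gamma\geq4\delta(\kappa+1)/\varepsilon$. Otherwise~(\ref{eq:final}) gives $K\log K\geq\varepsilon\,nm\log n/(2\delta)$. Then either $K\geq nm$, or $\log K\leq(\kappa+1)\log n$ and so $K\geq\varepsilon\,nm/(2\delta(\kappa+1))$. The claim again follows for large enough $\gamma$.\qed
\end{proof}

\section{Other Approaches}\label{sec:other}

We now place the existing techniques in the classification. We read them under DL semantics, as in~\cite{source}, and assume that each context is described by an annotation of bounded size.

\emph{RDF reification}, \emph{n-ary relations} and \emph{singleton properties} have gadgets of bounded size. They share the individuals, the predicate names and the names in the annotations, so $k=O(n+m)$. The rendering of singleton properties in~\cite{source} has one further axiom, about a role that is used nowhere else. It does not affect consistency, since that role can be interpreted by its one asserted pair. If \emph{RDF*}~\cite{hartig} is read by giving each embedded triple one individual name, described as in RDF reification, then $k=O(n^2+m)$.

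\begin{corollary}[Reification cannot be repaired]\label{cor:reification}
Let $T$ state that $\ct{capitalOf}$ is functional and $\ct{borders}$ is irreflexive. No \SROIQ{} ontology and no \CT{} sentence makes any of these four techniques faithful for all $n$ and $m$, even if only role assertions are annotated.
\end{corollary}

\begin{proof}[Corollary~\ref{cor:reification}]
The TBox identifies, with $\E=\{\ct{capitalOf}(z,a),\ct{capitalOf}(z,b)\}$. In the ABoxes $\A_\xi$, replace $b_j\not\approx b_{j'}$ by $\ct{borders}(b_j,b_{j'})$. They remain consistent and pairwise inconsistent, and they contain only role assertions. For $m=n^2$ and bounded $s$, inequality~(\ref{eq:final}) gives $k=\Omega(n^3)$. All four techniques have $k=O(n^2)$.\qed
\end{proof}

\emph{NdFluents} uses $\Theta(nm)$ shared names. For polynomially many contexts, this order of growth is optimal exactly for the TBoxes that identify. \emph{NdTerms} adds a renamed copy of the TBox for each context, so its host is not fixed and it falls outside our setting.

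\emph{OWL~2 keys} show that some restriction on the host language is needed. Let each gadget use private contextual parts, linked to their individual and their context. A key on these two links merges all parts of $a$ in $c$, so the reasoner recreates the $nm$ slices from $n+m$ shared names. By Theorem~\ref{thm:main}(b), no \SROIQ{} or \CT{} host achieves the same with gadgets of bounded size.

\section{Discussion and Future Work}\label{sec:discussion}

In our setting, what makes contextual parts necessary is that the identity of individuals can depend on the context. Other knowledge, such as class membership, can be stored on conditional edges. The gadgets that do so have a size independent of the data, but it grows quickly with the TBox, and we make no claim about their practical efficiency.

Three cases remain open. First, hosts may use nominals, but the TBoxes that we classify may not, because our constructions use disjoint unions. Second, for a TBox that identifies and superpolynomially many contexts, inequality~(\ref{eq:final}) gives only $k=\Omega(nm\log n/\log(nm))$ for fixed $s$ and large $n$. Third, our gadgets do not contain negative assertions on non-simple roles. Such assertions can forbid long paths between two names, and it would be useful to know whether they lower the cost.

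\end{document}
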